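# Strategyproof Facility Location on Weighted Discrete Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study deterministic strategyproof (SP) mechanisms that place one facility on a vertex of a tree, where each agent is located at a vertex and her cost is her distance to the facility. Filimonov and Meir characterized the onto SP mechanisms on unweighted trees of bounded degree and left the weighted case open. Our main result characterizes all SP mechanisms, onto or not, on every tree with positive edge lengths. When no vertex is equidistant from two possible outcomes, as is the case for almost all lengths on a finite tree, we also list the SP mechanisms explicitly: each is a sequence of committee votes on edges, subject to one consistency condition. Finally, with or without such ties, every onto SP mechanism on a tree with edge lengths at most $L$ stays within distance $L$ of a single generalized median scheme.

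## 1 Introduction

A planner who must place a public facility usually learns the locations of its users from their own reports. Each user would like the facility nearby, and may lie if that brings it closer. A mechanism is *strategyproof* (SP) if no lie ever helps. A basic task is to describe all SP mechanisms on a given space.

On the real line, the classical answer is the family of generalized median voter schemes of Moulin [1]. Border and Jordan [2] obtained the same family, under unanimity, for agents who care only about distance. Schummer and Vohra [3] extended the description to onto mechanisms on continuous trees. In these mechanisms the facility can travel only along the path of the agent who moves it.

Discrete spaces admit more mechanisms, as Dokow et al. [4] showed for lines. Filimonov and Meir [5] treated unweighted trees of bounded degree. They proved that an onto mechanism is SP exactly when it is monotone and the trajectory of the facility is "almost contained" in that of the moving agent, up to one edge. They asked what happens when edges have different lengths.

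We answer this question for all trees. One cannot simply keep counting edges, since a single step of one agent can send the facility across an arbitrarily long path. Replacing "one edge" by the largest edge length also fails, since it admits manipulable mechanisms. The right allowance depends on the edge that the agent traverses and on the range of the mechanism.

### 1.1 Structure and Contribution

Section 3 sets up the notation. Section 4 contains our main result (Theorem 4.2), a characterization of SP mechanisms for arbitrary positive lengths, arbitrary degrees and arbitrary range. It removes three hypotheses from the theorem of [5], which we recover as a special case. For three or more agents, our bounds on jumps across the mover's edge are exact for every tree and every possible range.

The characterizations in [4, 5] and in Section 4 are axiomatic. Section 5 gives an explicit one, assuming that no vertex is equidistant from two points of the range. The SP mechanisms then correspond bijectively to consistent committee systems, and all of them are group strategyproof (Theorem 5.2). A counting argument shows that this description cannot hold in general when there are ties.

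Section 6 allows ties again. We show that every onto SP mechanism on a tree with edge lengths at most $L$ is within distance $L$ of one generalized median scheme at all profiles (Theorem 6.2). In the unweighted setting of [4, 5] the distance is one edge. To our knowledge this is new in that setting as well.

## 2 Related Work

Descriptions of SP rules by winning coalitions go back to Barberà, Sonnenschein and Zhou [6]. For rich domains of single-peaked preferences on trees, see Danilov [7], Nehring and Puppe [8] and Peters et al. [9]. Achuthankutty and Roy [10] studied which subdomains on a line admit only min-max rules, and Puppe and Slinko [11] constructed SP rules on Condorcet domains. Our domain has only one preference for each peak, and it admits SP rules that are manipulable on the full single-peaked domain.

Massó and Moreno de Barreda [12] characterized SP rules without the onto assumption for symmetric preferences on a continuous line. Kanellopoulos and Voudouris [13, Lemma 3.1] described unanimous two-agent rules with finitely many candidate sites on a line. Both papers let agents be located anywhere between the sites, which imposes more incentive constraints than our model does. The recent work of Rogowski and Dziubiński [14] also concerns continuous networks.

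The closest work is [5]. From it we borrow the idea of pulling the other agents toward the mover's trajectory in two profiles at once. We also use standard option-set arguments [15], and a reduction to local incentive constraints in the spirit of Carroll [16]. The order of votes in Section 5 is that of single-linkage clustering [17], read from the top down. The last proof in Section 6 adapts the standard completion of a linked system to a maximal one [18].

## 3 Preliminaries

Let $T=(V,E)$ be a tree with at least one edge and with positive edge lengths. It may be infinite and may have infinite degrees. We write $[x,y]$ for the path between $x$ and $y$, and $d(x,y)$ for its length. The *projection* of a vertex $p$ on $[x,y]$ is the vertex of that path nearest to $p$. It is the only vertex common to $[p,x]$, $[p,y]$ and $[x,y]$, and we denote it by $\operatorname{med}(p,x,y)$.

An *arc* is an ordered pair $e=(u,v)$ of adjacent vertices, and $\bar e=(v,u)$ is its reverse. Deleting the edge $\{u,v\}$ leaves two *sides*. The side containing $v$ is $H(e)=H(u,v)$, so the other side is $H(\bar e)$.

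The agents are $N=\{1,\dots,n\}$, and a *profile* is an element $a\in V^n$. A *mechanism* is a function $f:V^n\to V$. Its range is denoted by $R$, and $f$ is *onto* if $R=V$. A *move* changes the location of one agent. A move from $u$ to an adjacent vertex $v$ is a *step along* $(u,v)$.

**Definition 3.1 (Strategyproof).** A mechanism $f$ is **SP** if $d(a_i,f(a))\le d(a_i,f(a_{-i},q))$ for all $a$, $i$ and $q$. It is **group strategyproof** if no set of agents can change their reports so that none of them loses and one of them gains.

**Definition 3.2 (Reach).** Let $\rho(p)=\inf_{r\in R}d(p,r)$. The **reach** of an arc is
$$L(u,v)=d(u,v)+\rho(v).$$
We write $L^*$ for the supremum of all reaches.

For an onto mechanism, the reach of an arc is its length. In general,
$$d(u,r)\ge L(u,v)\qquad\text{for all } r\in R\cap H(u,v). \tag{1}$$

We need two elementary facts. The first is a form of the unanimity lemma of [15].

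**Lemma 3.1.** If $f$ is SP, then $d(p,f(p,\dots,p))=\rho(p)$ for every vertex $p$.

*Proof.* Start from a profile with outcome $r\in R$, and move the agents to $p$ one at a time. By SP, no move increases the distance from $p$ to the facility. Hence $d(p,f(p,\dots,p))\le d(p,r)$ for every $r\in R$. ∎

**Lemma 3.2.** Let $f$ be SP, and let a move from $p$ to $q$ take the facility from $x$ to $y$. If $q\in[p,x]$, then $d(q,y)=d(q,x)$ and $q\in[p,y]$.

*Proof.* By SP at $p$ and at $q$,
$$d(p,x)\le d(p,y)\le d(p,q)+d(q,y)\le d(p,q)+d(q,x)=d(p,x).$$
So equality holds throughout. ∎

## 4 SP Mechanisms on Weighted Trees

**Previous results on unweighted trees.** Suppose that a move from $p$ to $q$ takes the facility from $x$ to $y$. Let $\bar x,\bar y$ be the projections of $x,y$ on $[p,q]$. We restate the properties of [5], with a parameter $m$ in place of their constant 1.

**Definition 4.1 (TMON and $m$-ATC).** A mechanism is **tree monotone** (TMON) if every move satisfies $d(p,\bar x)\le d(p,\bar y)$. It is **$m$-almost trajectory contained** ($m$-ATC) if every move with $x\ne y$ satisfies:

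1. if $\bar x\ne\bar y$, then $d(x,\bar x)\le m$;
2. if $\bar x=\bar y$, then $d(z,x)=d(z,y)\le m$, where $z=\operatorname{med}(p,x,y)$.

For unit lengths and $m=1$, these two conditions are the properties 1-TSI and ADR of [5].

**Theorem 4.1 (Filimonov and Meir [5]).** An onto mechanism on an unweighted tree of bounded degree is SP if and only if it is TMON and 1-ATC.

Our proofs do not use this theorem. We first show that its obvious extensions fail.

Take two agents on a path $v_0,\dots,v_k$ with lengths $1,2,4,\dots,2^{k-1}$. Choose $v_k$ if some agent reports it, and otherwise choose the report with the lowest index. This mechanism is onto. It is SP because every agent not at $v_k$ ranks $v_k$ last. Yet a step along the last edge can take the facility from $v_0$ to $v_k$. So the facility can stray from the mover's trajectory by any number of edges.

Now let $k=2$ and take the mirror image: choose $v_0$ if it is reported, and otherwise choose the report with the highest index. This mechanism is TMON and 2-ATC, and 2 is the largest length. But an agent at $v_1$ gains by reporting $v_0$ when the other agent is at $v_2$.

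### 4.1 Basic Mechanism Properties

In the next two definitions, a step along $(u,v)$ takes the facility from $x$ to $y\neq x$.

**Definition 4.2 (Crossing).** The step is a **crossing** if $x\in H(v,u)$ and $y\in H(u,v)$. The crossing is **short** if
$$d(u,x)\le L(u,v)\quad\text{and}\quad d(v,y)\le L(v,u). \tag{2}$$

**Definition 4.3 (Swap).** The step is a **swap** if $x$ and $y$ lie on the same side of $\{u,v\}$ and are equidistant from $z=\operatorname{med}(u,x,y)$, its **center**. The swap is **short** if $d(z,x)=L(z,w)$ for at least one of the two neighbors $w$ of $z$ on $[x,y]$.

For an onto mechanism, a crossing of an edge of length $\ell$ is short if it starts and ends within distance $\ell$ of that edge. A swap is short if one of the two outcomes is adjacent to the center.

**Definition 4.4 (Step Contained).** A mechanism is **step contained** if every step that moves the facility is a short crossing or a short swap.

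**Definition 4.5 (Stable).** A mechanism is **stable** if $f(a_{-i},f(a))=f(a)$ for all $a$ and $i$. That is, an agent who moves onto the facility does not displace it.

**Theorem 4.2.** A mechanism on a tree with positive edge lengths is SP if and only if it is stable and step contained.

For necessity, we first show that only crossings and swaps occur. We then prove that crossings are short, which is the main point, and deduce the same for swaps.

**Monotonicity.** For unit lengths, the next lemma is contained in [5].

**Lemma 4.3.** Let $f$ be SP. Then $f$ is TMON, and every move with $\bar x=\bar y$ satisfies $d(p,x)=d(p,y)$. In particular, every step that moves the facility is a crossing or a swap.

*Proof.* The function $h(s)=d(p,s)-d(q,s)$ depends only on the projection of $s$ on $[p,q]$. It strictly increases as that projection goes from $p$ to $q$. By SP, $d(p,x)\le d(p,y)$ and $d(q,y)\le d(q,x)$. Adding these gives $h(x)\le h(y)$, which is TMON.

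If $\bar x=\bar y$, then $h(x)=h(y)$, so both inequalities are equalities. Then $x$ and $y$ are also equidistant from $\operatorname{med}(p,x,y)$. ∎

**Crossings.** We gather all agents at one end of the edge, where Lemma 3.1 tells us the distance to the facility.

**Lemma 4.4.** In an SP mechanism every crossing is short.

*Proof.* Let agent $i$ step along $(u,v)$, from profile $a$ to profile $a'$. Let $x=f(a)\in H(v,u)$, $y=f(a')\in H(u,v)$ and $\ell=d(u,v)$. We first prove that
$$d(u,x)<d(u,y)\ \Longrightarrow\ d(v,y)\le \ell+\rho(u). \tag{3}$$

Assume $d(u,x)<d(u,y)$. Take the agents $j\ne i$ located in $H(v,u)$, and move them to $u$ one at a time, in both profiles. We claim that the two current outcomes $x',y'$ always satisfy
$$x'\in H(v,u),\qquad y'\in H(u,v),\qquad d(u,x')<d(u,y')=d(u,y). \tag{4}$$
This holds initially. Suppose that moving $j$ changes the outcomes to $x'',y''$. By SP at $u$, we have $d(u,x'')\le d(u,x')$. Since $u\in[a_j,y']$, Lemma 3.2 gives $d(u,y'')=d(u,y')$. Thus $d(u,x'')<d(u,y'')$.

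So the step of agent $i$ between the two new profiles moves the facility and is not a swap. By Lemma 4.3 it is a crossing, which proves (4).

Let $b,b'$ be the final profiles, with outcomes $x^*,y^*$. In $b$, every agent is at $u$ or in $H(u,v)$. Move the agents of the second kind to $u$, one at a time. As long as the facility is in $H(v,u)$, the vertex $u$ lies between the mover and the facility. By Lemma 3.2, the facility therefore stays in $H(v,u)$ and keeps its distance from $u$.

We end at $(u,\dots,u)$, so $d(u,x^*)=\rho(u)$ by Lemma 3.1. By (4), and by SP for agent $i$ at $b'$,
$$d(v,y)=d(v,y^*)\le d(v,x^*)=\ell+\rho(u).$$
This proves (3).

By SP, the only other case is $d(u,x)=d(u,y)$. Then $d(v,x)=d(v,y)+2\ell$, so (3) applies to the reverse step and gives $d(u,x)\le\ell+\rho(v)$. Hence
$$d(v,y)=d(u,x)-\ell\le\rho(v)\le\ell+\rho(u).$$
In both cases $d(v,y)\le L(v,u)$. The other half of (2) is the same statement for the reverse step. ∎

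**Swaps.** We treat moves of any length, as this requires no extra work.

**Lemma 4.5.** Let $f$ be SP, and let a move from $p$ to $q$ take the facility from $x$ to $y\ne x$, with $\bar x=\bar y$. Let $z=\operatorname{med}(p,x,y)$. Then $d(z,x)=d(z,y)=L(z,w)$ for some neighbor $w$ of $z$ on $[x,y]$. In particular, every swap is short.

*Proof.* Let $\varphi(s)$ be the outcome when the mover reports $s$ and the other reports are unchanged. By Lemma 4.3, $x$ and $y$ are at the same distance $\delta>0$ from $z$. By Lemma 3.2, applied to the move from $p$ to $z$, we also have $d(z,\varphi(z))=\delta$.

The two neighbors $w$ of $z$ on $[x,y]$ give disjoint sets $H(z,w)$. Choose one with $\varphi(z)\notin H(z,w)$. Say that $y\in H(z,w)$; the other case is identical, with $x$ in place of $y$.

By SP at $w$ and at $z$,
$$d(w,\varphi(w))\le d(w,y)<\delta\le d(z,\varphi(w)).$$
Thus $\varphi(w)\in H(z,w)$, and the step along $(z,w)$ is a crossing. Lemma 4.4 and (1) now give
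$$\delta=d(z,\varphi(z))\le L(z,w)\le d(z,y)=\delta. \qquad\blacksquare$$

### 4.2 Our Characterization

**Lemma 4.6.** Every stable, step contained mechanism is SP.

*Proof.* Fix $i$ and $a_{-i}$. Put $\varphi(p)=f(a_{-i},p)$ and $c(p)=d(p,\varphi(p))$.

Every arc $(u,v)$ satisfies $c(u)\le d(u,\varphi(v))$. Indeed, equality holds if the step leaves the facility in place or is a swap. For a short crossing, the inequality follows from (2) and (1).

Hence $c(u)\le d(u,v)+c(v)$. Summing along a path gives $c(p)\le d(p,y)+c(y)$ for all $p$ and $y$. For $y=\varphi(q)$, stability gives $c(y)=0$. Therefore $d(p,\varphi(p))\le d(p,\varphi(q))$. ∎

An SP mechanism is stable, since otherwise an agent located at $f(a)$ would gain by reporting $a_i$. Together with Lemmas 4.3–4.6, this proves Theorem 4.2.

We now return to long moves. Say that a vertex $x$ is **deep** in the arc $e=(u,v)$ if $x\in H(e)$ and $d(u,x)>L^*$.

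**Lemma 4.7.** Let $f$ be SP. If the facility is deep in $e$, then it is still deep in $e$ after any step that starts in $H(\bar e)$.

*Proof.* Let $e=(u,v)$. Suppose the step starts at $s\in H(\bar e)$ and takes the facility from $x$ to $y\neq x$. Since $d(s,x)\ge d(u,x)>L^*$, it is not a short crossing. So it is a short swap, whose center $z\in[s,x]$ satisfies $d(z,x)\le L^*$. This forces $z\in[v,x]$. As $z\in[s,y]$ and $d(z,y)=d(z,x)$, we get $y\in H(e)$ and $d(u,y)=d(u,x)$. ∎

**Corollary 4.8.** Every SP mechanism is TMON and $L^*$-ATC. Moreover, Theorem 4.1 holds without the degree bound.

*Proof.* Lemmas 4.3 and 4.5 give TMON and the second condition of $L^*$-ATC. For the first condition, suppose $d(x,\bar x)>L^*$. Then $x$ is deep in the first arc $e$ of the path from $\bar x$ to $x$, and $[p,q]\subseteq H(\bar e)$. Applying Lemma 4.7 to each step from $p$ to $q$ gives $y\in H(e)$, so $\bar y=\bar x$.

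For an onto mechanism with unit lengths we have $L^*=1$, which gives necessity in Theorem 4.1. Conversely, assume TMON and 1-ATC. If $\bar x=\bar y$, then $d(p,x)=d(p,y)$. Otherwise $d(p,x)\le d(p,\bar x)+1\le d(p,\bar y)\le d(p,y)$. ∎

### 4.3 Tightness

Call a nonempty set $R\subseteq V$ **admissible** if every vertex has a nearest point in $R$. This is automatic if $R$ is finite or $R=V$. By Lemma 3.1, the range of every SP mechanism is admissible. We show that every short crossing actually occurs.

**Proposition 4.9.** Let $n\ge3$, let $R$ be admissible, and let $(u,v)$ be an arc. Suppose that $x\in R\cap H(v,u)$ and $y\in R\cap H(u,v)$ satisfy (2). Then in some SP mechanism with range $R$, a step along $(u,v)$ takes the facility from $x$ to $y$.

*Proof.* By (1) and (2),
$$d(p,x)\le d(p,r)\qquad\text{for all } p\in H(v,u),\ r\in R\cap H(u,v). \tag{5}$$
The symmetric statement holds for $y$. So every vertex $p$ has a nearest point of $R$ on its own side of $\{u,v\}$. Let $\pi(p)$ be the first such point in a fixed well-ordering of $R$, and define
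$$f(a)=\begin{cases}\pi(\operatorname{med}(a_1,a_2,x))&\text{if } a_1\in H(v,u),\\ \pi(\operatorname{med}(a_1,a_3,y))&\text{if } a_1\in H(u,v).\end{cases}$$
The range is $R$. When $a_2=x$ and $a_3=y$, agent 1 makes the required step.

We claim that if $m,m'$ are on the same side and $m\in[p,m']$, then
$$d(p,\pi(m))\le d(p,\pi(m')). \tag{6}$$
If $m\in[p,\pi(m')]$, then $d(p,\pi(m))\le d(p,m)+\rho(m)\le d(p,\pi(m'))$. Otherwise $m\in[m',\pi(m')]$. Then $\pi(m')$ is nearest to $m$, and every point of $R$ nearest to $m$ is also nearest to $m'$. Hence $\pi(m)=\pi(m')$. This proves (6).

To check SP, assume by symmetry that $a_1\in H(v,u)$. Only agents 1 and 2 can affect the outcome. For each of them, the median is the projection of her report on a path that does not depend on that report. So by (6), agent 2 cannot gain, and agent 1 cannot gain by a report in $H(v,u)$.

Taking $m'=x$ in (6) gives $d(a_1,f(a))\le d(a_1,x)$. By (5), agent 1 cannot gain by a report in $H(u,v)$ either. ∎

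Two examples explain the form of the other conditions.

*Stability cannot be dropped.* Take one agent on a unit star with leaves $x,y,w$. Choose $y$ if she reports $w$, and $x$ otherwise. This mechanism is step contained, but an agent at $y$ gains by reporting $w$.

*In Definition 4.3, "at least one" cannot be replaced by "both".* Take a path $C=(z,s,x)$ with unit lengths, and attach leaves $y,w$ to $z$ by edges of length 2. For two agents, apply the first of these rules that fits:

1. Choose $y$ if it is reported or if $a=(w,x)$.
2. Choose $w$ if $a_1=w$.
3. Choose the projection of $a_2$ on $C$.

Depending on the other report, the outcomes available to agent 1 are $\{y\}$, $\{x,y\}$, $\{s,y,w\}$ or $\{z,y,w\}$. Those available to agent 2 are $\{y\}$, $\{y,w\}$ or $C\cup\{y\}$. In each case the agent receives a nearest one, so the mechanism is SP, and it is onto. When $a_2=x$, the step of agent 1 along $(z,w)$ swaps $x$ for $y$, although $x$ is not adjacent to the center $z$.

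## 5 Committee Mechanisms

In this section we list all SP mechanisms with a given range $R$. We assume that $R$ is admissible and **tie-free**, meaning that no vertex of $T$ is equidistant from two distinct points of $R$. On a finite tree, each tie is a nontrivial linear equation in the edge lengths. So for lengths outside finitely many hyperplanes, every $R$ is tie-free and this section covers all SP mechanisms.

Let $\pi(p)$ be the point of $R$ nearest to $p$. An edge $\{u,v\}$ is a **border** if $\pi(u)\ne\pi(v)$. By the triangle inequality, $\pi$ is constant on $[p,\pi(p)]$. Hence $p$ and $\pi(p)$ lie on the same side of every border, and each set $\pi^{-1}(r)$ is a subtree containing $r$. Contracting these subtrees gives a tree $T_R$ on $R$ whose edges are the borders.

The **span** of a border $\{u,v\}$ is $\rho(u)+d(u,v)+\rho(v)$. We rank the borders so that larger spans rank higher, breaking ties in any fixed way. When $R=V$, all edges are borders and they are ranked by length.

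**Definition 5.1 (Committee System).** A **committee system** $W$ on a set of edges assigns a family $W_e$ of subsets of $N$ to each of their arcs $e$. Each $W_e$ contains $N$, is closed under supersets, and satisfies
$$S\in W_e\iff N\setminus S\notin W_{\bar e}.$$
The **supporters** of $e$ at a profile $a$ are $N_e(a)=\{i:a_i\in H(e)\}$. The arc **passes** if $N_e(a)\in W_e$, and **fails** otherwise.

Exactly one of $e$ and $\bar e$ passes, and an arc with no supporters fails.

**Definition 5.2 (Committee Mechanism).** Let $W$ be a committee system on the borders. The mechanism $f_W$ starts with the finite subtree $K$ of $T_R$ spanned by $\pi(a_1),\dots,\pi(a_n)$. While $K$ has an edge, it deletes the highest-ranked edge of $K$ and keeps the side to which the passing arc of that edge points. The last remaining vertex is $f_W(a)$.

Say that a border arc $e=(u,v)$ **challenges** $x\in R$ if $x\in H(\bar e)$ and $e$ outranks every border on $[x,u]$.

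**Lemma 5.1.** The outcome $f_W(a)$ is the unique point of $R$ all of whose challengers fail at $a$.

*Proof.* Let $e$ challenge $x=f_W(a)$. If its edge is not in the initial $K$, then $e$ has no supporters and fails. Otherwise, the borders between $x$ and $e$ rank lower, so none of them is voted on while $e$ remains in $K$. A vote on any other edge leaves $e$ on the same side as $x$. So the edge of $e$ is eventually voted on, and $e$ fails because $x$ survives.

For uniqueness, let $x\ne y$ be in $R$. The highest border on $[x,y]$ challenges $x$ in one direction and $y$ in the other. One of these two arcs passes. ∎

**Definition 5.3 (Consistent).** A committee system on the borders is **consistent** if, whenever $e=(u,v)$ challenges $x$ and $d(u,x)>L(e)$,
$$W_e\subseteq\bigcup\{W_{e'}: e'\text{ challenges }x\text{ and lies on }[x,u]\}.$$

Informally, a coalition that can dislodge $x$ through a distant arc must also be able to do so through a nearer one.

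**Theorem 5.2.** Let $R$ be admissible and tie-free. Then $W\mapsto f_W$ is a bijection from the consistent committee systems on the borders to the SP mechanisms with range $R$. All these mechanisms are group strategyproof.

For example, let $R=V$ on a path. With lengths $1,2,4,\dots$, consistency is vacuous, so every edge may have its own arbitrary committee. With three edges of lengths $2,3,4$ and forward arcs $e_1,e_2,e_3$, the only constraint is $W_{e_3}\subseteq W_{e_1}\cup W_{e_2}$.

**Lemma 5.3.** If $W$ is consistent, then $f_W$ is group strategyproof and has range $R$.

*Proof.* The range is $R$ because $f_W(r,\dots,r)=r$ for $r\in R$. Suppose that some agents deviate from $a$ to $b$, that the outcome changes from $x$ to $y\ne x$, and that no deviator loses.

The highest border on $[x,y]$, directed toward $y$, challenges $x$. It passes at $b$, because its reverse challenges $y$. Among the challengers of $x$ on $[x,y]$ that pass at $b$, let $e=(u,v)$ be the closest to $x$.

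If $d(u,x)>L(e)$, consistency gives a challenger $e'$ on $[x,u]$ with $N_e(b)\in W_{e'}$. Since $N_e(b)\subseteq N_{e'}(b)$, the arc $e'$ passes at $b$, against the choice of $e$. So $d(u,x)\le L(e)\le d(u,y)$.

As there are no ties, every vertex of $H(\bar e)$ is therefore strictly closer to $x$ than to $y$. So all deviators belong to $N_e(a)$, and $N_e(b)\subseteq N_e(a)$. Then $e$ passes at $a$, contradicting Lemma 5.1. ∎

For the converse, note that a mechanism with a tie-free range has no swaps. If it is SP, then by Theorem 4.2 every step that moves the facility is a short crossing.

**Lemma 5.4.** Let $f$ be SP with range $R$, and let a step along $(u,v)$ take the facility from $x$ to $y\ne x$. Then $\{u,v\}$ is a border, and it outranks every other border on $[x,y]$.

*Proof.* By (1), (2) and the absence of ties, $u$ is strictly closer to $x$ than to any point of $R\cap H(u,v)$. Hence $\pi(u)\in H(v,u)$. Symmetrically $\pi(v)\in H(u,v)$, so the edge is a border. Moreover, $d(u,x)<d(u,\pi(v))=d(u,v)+\rho(v)$.

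Let $\{s,t\}$ be a border on $[x,u]$, with $s$ nearer to $x$. Then $\rho(s)\le d(s,x)$ and $\rho(t)\le d(t,u)+\rho(u)$. So its span is at most
$$d(x,u)+\rho(u)<\rho(u)+d(u,v)+\rho(v).$$
Borders on $[v,y]$ are handled symmetrically. ∎

**Lemma 5.5.** Every SP mechanism $f$ with range $R$ equals $f_W$ for a unique committee system $W$ on the borders, and this system is consistent.

*Proof.* For a border arc $e=(u,v)$, let $a^S$ be the profile with $S$ at $v$ and everyone else at $u$. By Definition 5.2, the only possible choice is
$$W_e=\{S: f(a^S)\in H(e)\}.$$
This family is closed under supersets, because a crossing along $e$ cannot start with the facility in $H(e)$. It contains $N$ by Lemma 3.1. The relation between $W_e$ and $W_{\bar e}$ holds by construction. So $W$ is a committee system.

*We show that $f=f_W$.* Let $x=f(a)$ and let $e=(u,v)$ challenge $x$. By Lemma 5.1, it suffices to show that $e$ fails at $a$. Delete from $T$ all borders that outrank $e$, and let $C$ be the component of $x$. It contains $u$ and $v$.

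First, let each agent outside $C$ walk toward $x$ until she enters $C$. Each such step is along an arc $(s,t)$ with $x\in H(s,t)$, so it is not a crossing. The facility stays at $x$.

Next, let each agent walk inside $C$ to the nearer of $u$ and $v$. If one of these steps moves the facility, then by Lemma 5.4 its edge is the highest border on the facility's path. That border lies in $C$ and is not $\{u,v\}$, so it ranks below $e$. Hence the facility does not traverse $\{u,v\}$, and it stays in $H(\bar e)$.

No agent has traversed $\{u,v\}$ either, so the final profile is $a^S$ with $S=N_e(a)$. Thus $N_e(a)\notin W_e$, as required.

*We show that $W$ is consistent.* Let $e=(u,v)$ challenge $x$. Suppose that $S\in W_e$, but $S\notin W_{e'}$ for every challenger $e'$ of $x$ on $[x,u]$. Place $S$ at $u$ and everyone else at $x$. The challengers of $x$ on $[x,u]$ have supporters $S$, and its other challengers have none. All of them fail, so the outcome is $x$.

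Now move the members of $S$ to $v$ one at a time. At the end $e$ passes, so the outcome is no longer $x$. The first step that moves the facility is a short crossing from $x$, which gives $d(u,x)\le L(e)$. ∎

Theorem 5.2 follows from Lemmas 5.3 and 5.5.

**The role of ties.** Take a finite unweighted tree with $|V|\ge5$ in which two leaves $x,y$ have a common neighbor $z$. If neither leaf is reported, choose the vertex nearest to $z$ in the subtree spanned by the reports. Otherwise choose the leaf with more reports, breaking ties by an arbitrary function of the profile.

Every such mechanism is onto and SP. An agent at $x$ or $y$ who does not get her leaf cannot change the outcome. Any other agent is indifferent among her options if somebody else reports $x$ or $y$. If nobody does, she gets her projection on a path from $z$ determined by the others, and a lie yields a point of that path or one of the two leaves.

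This gives at least $2^{(|V|-2)^{n-2}}$ mechanisms, while there are at most $2^{|E|2^n}$ committee systems. So for large $n$, committee systems cannot describe all SP mechanisms on this tree.

## 6 Almost Median Mechanisms

We now allow ties, and show that committees still describe an SP mechanism up to distance $L^*$.

**Definition 6.1 (Generalized Median Scheme).** A committee system on all edges of $T$ is **nested** if $W_e\subseteq W_{e'}$ whenever $H(e)\subseteq H(e')$. Its **generalized median scheme** is the mechanism $g$ for which $g(a)\in H(e)$ exactly when $e$ passes at $a$.

To see that $g(a)$ exists, start at any vertex and follow passing arcs. The walk never backtracks, and each of its arcs has an agent ahead of it, so it stops. No arc leaving the last vertex passes. By nestedness, no other arc pointing away from that vertex passes either. Uniqueness holds because any two vertices are separated by an edge.

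These schemes are the voting-by-issues rules of [8] on a tree, and the discrete counterparts of the mechanisms of [3]. In them the facility traverses an edge only if the mover traverses it in the same direction. So its trajectory is exactly contained in hers.

Fix an SP mechanism $f$ with $L^*<\infty$. Call a pair $(e,S)$ **forced** if $S=N$, or if there is a profile $a$ such that $N_e(a)=S$ and $f(a)$ is deep in $e$. Two pairs $(e,S)$ and $(e',S')$ **conflict** if $H(e)\cap H(e')=\emptyset$ and $S\cap S'=\emptyset$.

**Lemma 6.1.** No two forced pairs conflict.

*Proof.* Let $e=(u,v)$, and suppose that $f(a)$ is deep in $e$. By Lemma 4.7, the agents outside $N_e(a)$ can be relocated anywhere in $H(\bar e)\cup\{v\}$, and the facility remains deep in $e$.

It follows that $(e,\emptyset)$ is never forced. Otherwise $f(v,\dots,v)$ would be deep in $e$, whereas its distance from $u$ is at most $L(e)$ by Lemma 3.1.

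So if forced pairs $(e,S)$ and $(e',S')$ conflict, then neither coalition is $N$, and the pairs have witnessing profiles $a$ and $a'$. Let $b$ agree with $a$ on $S$, agree with $a'$ on $S'$, and place all other agents at $v$.

In $b$, the agents outside $S$ lie in $H(\bar e)\cup\{v\}$, so $f(b)\in H(e)$. The agents outside $S'$ lie in $H(e)$, hence outside $H(e')$, so $f(b)\in H(e')$. But these two sets are disjoint. ∎

**Theorem 6.2.** For every SP mechanism $f$ with $L^*<\infty$, there is a generalized median scheme $g$ such that
$$d(f(a),g(a))\le L^*\qquad\text{for all } a\in V^n.$$
If $f$ is onto, then $L^*$ is the supremum of the edge lengths. In particular, every onto SP mechanism on an unweighted tree is within one edge of a generalized median scheme.

*Proof.* By Lemma 6.1, the forced pairs lie in a maximal conflict-free family $\mathcal M$ of pairs (by Zorn's lemma if $T$ is infinite). No pair conflicts with itself, so every pair outside $\mathcal M$ conflicts with a pair in $\mathcal M$. Put $W_e=\{S:(e,S)\in\mathcal M\}$. Then $N\in W_e$.

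Let $(e,S)\in\mathcal M$, $S\subseteq S'$ and $H(e)\subseteq H(e')$. Any pair that conflicts with $(e',S')$ also conflicts with $(e,S)$, so $(e',S')\in\mathcal M$. This gives closure under supersets and nestedness.

The pairs $(e,S)$ and $(\bar e,N\setminus S)$ conflict, so at most one of them is in $\mathcal M$. Suppose that neither is. Then $\mathcal M$ contains pairs $(e_1,S_1)$ and $(e_2,S_2)$ with
$$H(e_1)\subseteq H(\bar e),\qquad S_1\subseteq N\setminus S,\qquad H(e_2)\subseteq H(e),\qquad S_2\subseteq S.$$
These two pairs conflict with each other, which is impossible. Hence $W$ is a nested committee system. Let $g$ be its scheme.

Suppose that $d(f(a),g(a))>L^*$, and let $e$ be the first arc of the path from $g(a)$ to $f(a)$. Then $f(a)$ is deep in $e$, so $(e,N_e(a))$ is forced and $e$ passes at $a$. This means that $g(a)\in H(e)$, a contradiction. ∎

The bound of one edge is optimal on every unweighted tree with at least three vertices when $n\ge3$. Indeed, Proposition 4.9 gives an onto SP mechanism in which the facility leaves the mover's trajectory, so that mechanism is not a generalized median scheme.

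## 7 Conclusion and Open Questions

We characterized the deterministic SP mechanisms on weighted discrete trees, with no condition on the range or the degrees. The constant 1 in the theorem of Filimonov and Meir is a special value of the reach of an arc. The same quantity determines which committee systems are SP when the range is tie-free. It also bounds the distance from an SP mechanism to a generalized median scheme.

Two questions remain. For three or more agents we showed that every short crossing occurs in some SP mechanism, but we have not determined exactly which short swaps occur. Also, our arguments rely on every edge separating the graph, so they leave open the question of [5] for weighted graphs with cycles.
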